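\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}

\title{Correctness of Logit Composition via Cut and Paste}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding logits is a simple way to make several language models generate together. The main theorem of Kumar, Bucarelli and Natale (2026) says that, under factorized conditionals, this rule reproduces each expert exactly on its own block of tokens. We give a shorter proof of the full theorem. On every block, the experts have the same marginals, up to order, as the target distribution together with copies of the background. The two lists of models therefore have the same product of prefix probabilities, and one division finishes the proof. The argument never asks which expert is active at a given position. It also gives a corrected form of the feature-space theorem of the same paper, whose original statement fails on a two-token example.
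\end{abstract}

\section{Introduction}
\label{sec:intro}
Models fine-tuned from a common background can be combined without further training: at each step, add to the background logits the change proposed by each expert. The rule is local, whereas what we want from it concerns the whole output. Each expert should determine the distribution of the part of the text it is responsible for.

\citet{bradley} formalized this goal for diffusion models as \emph{projective composition}, and proved that it is attained under an independence condition called \emph{factorized conditionals}. \citet[Theorem~1]{kumar} proved the autoregressive counterpart. Their proof, the only one we know of, follows the sampler position by position. It identifies the model that emits each token and then reassembles the next-token probabilities into block marginals.

We show that neither task is necessary. The theorem follows from writing one product in two orders, as the following example illustrates.

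\subsection*{Example: two interleaved texts}
Suppose the background $p_b$ writes two independent texts, one on the odd positions and one on the even positions. Expert $p_1$ changes the law of the first text, expert $p_2$ changes the law of the second, and the target $q$ makes both changes. Fix a prefix $u$. Let $A$ and $A'$ be the old and new probabilities of its odd part, and $B$ and $B'$ those of its even part. Then
\begin{equation*}
p_1(u)\,p_2(u)=(A'B)(AB')=(A'B')(AB)=q(u)\,p_b(u).
\end{equation*}
A next-token probability is a ratio of two prefix probabilities, so it obeys the same identity. Sampling each token from $p_1p_2/p_b$ is therefore sampling from $q$.

\paragraph{Our Contributions}
\begin{itemize}
\item We prove Theorem~1 of \citet{kumar} by this argument, for any length, any number of experts and arbitrary masks. The proof uses no auxiliary lemma or outside result.
\item We show that their feature-space theorem needs an additional hypothesis, and supply one under which the same proof applies.
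\end{itemize}

\paragraph{Paper organization:}
Section~\ref{sec:rel} credits the ideas we use. Section~\ref{sec:theory} contains the complete proof, a comparison with the earlier one, and the feature-space results. Section~\ref{sec:conc} concludes. The appendix concerns feature space only.

\section{Related Work}
\label{sec:rel}
\paragraph{Projective Composition}
Definitions~\ref{def:fac} and~\ref{def:proj} below are due to \citet{bradley}, and were adapted to token sequences by \citet{kumar}. The proof of Theorem~5.3 of \citet{bradley} is the closest precedent for ours. It contains our Equation~\ref{eq:swap} for complete samples, and it obtains a sampling guarantee by showing that composition commutes with adding noise. We borrow that plan, with truncation to a prefix in the role of noise. Under the same hypothesis, \citet{soiffer} show that the Feynman--Kac correction to the diffusion sampler vanishes, which parallels the fact that our normalizing constants equal one.

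\paragraph{Logit Arithmetic in Language Models}
Adding differences of logits to a base model is the mechanism of DExperts \citep{dexperts} and proxy-tuning \citep{proxy}. It is well known that normalizing at every token generally gives a different law from normalizing once over whole sequences. Sequential Monte Carlo is used to target the latter \citep{zhao,chan}. For this reason an identity between complete samples does not by itself prove the autoregressive theorem. Proposition~\ref{prop:counter} is an instance of this gap.

\paragraph{Cut and Paste in Communication Complexity}
The rearrangement in our example is classical. In a private-coin protocol, the probability of a transcript has one factor for each player. The product of its probabilities on two input pairs is thus unchanged when the pairs exchange one player's input. This is the calculation behind the cut-and-paste lemma of \citet{bjks}. We apply it with blocks as players and prefixes as transcripts.

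\section{Theory: Composing Transformers by Cut and Paste}
\label{sec:theory}
We first fix notation. The prompt $x$ is arbitrary but fixed, and we omit it; all objects, including the masks, may depend on it. A model is a law $p$ on $\X^\ell$, where $\X$ is the vocabulary. For a prefix $u\in\X^t$ with $0\le t\le\ell$, let $p(u)$ be the probability that the generation begins with $u$. The probability of the next token $a$ is $p(a\mid u)=p(ua)/p(u)$.

Given a background $p_b$ and experts $p_1,\dots,p_k$, the composed model $\hat p$ draws each token from
\begin{equation}
\label{eq:comp}
\hat p(a\mid u)
=\frac{1}{Z(u)}\,p_b(a\mid u)\prod_{i=1}^k\frac{p_i(a\mid u)}{p_b(a\mid u)}
=\frac{1}{Z(u)}\,\frac{p_1(a\mid u)\cdots p_k(a\mid u)}{p_b(a\mid u)^{k-1}},
\end{equation}
where $Z(u)$ makes the sum over $a$ equal to one. Tokens with $p_b(a\mid u)=0$ receive weight zero. \citet{kumar} assume that the models have a common support. We need only that each $p_i$ vanishes wherever $p_b$ does, and we assume this throughout.

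\subsection{Composing logits under factorized conditionals}
For a set of positions $M\subseteq[\ell]$, let $y_M$ be the restriction of $y$ to $M$ and $p(y_M)$ its marginal probability.

\begin{definition}[Factorized conditionals]
\label{def:fac}
The models $(p_1,\dots,p_k,p_b)$ have \emph{factorized conditionals} if $[\ell]$ can be partitioned into masks $M_b,M_1,\dots,M_k$ so that:
\begin{enumerate}
\item under $p_b$, the blocks $y_{M_b},y_{M_1},\dots,y_{M_k}$ are mutually independent;
\item under each $p_i$, the block $y_{M_i}$ is independent of $y_{M_i^c}$, and $y_{M_i^c}$ has the same law as under $p_b$.
\end{enumerate}
\end{definition}
Thus $p_b$ is the product of its block marginals, and $p_i$ is that product with the factor on $M_i$ replaced. The masks may interleave, and the tokens within a block may depend on one another arbitrarily.

\begin{definition}[Projective composition]
\label{def:proj}
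A law $\hat p$ is a \emph{projective composition} of $p_1,\dots,p_k$ for maps $\Pi_1,\dots,\Pi_k$ if, for each $i$, the variable $\Pi_i(y)$ has the same law under $\hat p$ as under $p_i$.
\end{definition}

\begin{theorem}[Correctness of Composition; \citealp{kumar}]
\label{thm:main}
If $(p_1,\dots,p_k,p_b)$ have factorized conditionals, then the sequence generated by Equation~\ref{eq:comp} has law
\begin{equation*}
q(y):=p_b(y_{M_b})\prod_{i=1}^k p_i(y_{M_i}).
\end{equation*}
In particular, $\hat p$ is a projective composition for the maps $\Pi_i(y)=y_{M_i}$.
\end{theorem}

\begin{proof}
Compare the two lists of $k$ laws
\begin{equation*}
(p_1,p_2,\dots,p_k)\qquad\text{and}\qquad(q,p_b,\dots,p_b).
\end{equation*}
On every mask they have the same marginals up to order: each list uses the marginal of $p_i$ on $M_i$ once, and background marginals everywhere else. Every law $p$ in either list has independent blocks, so a prefix $u\in\X^t$ has probability $p(u)=\prod_M p(u_{M\cap[t]})$, with one factor for each mask $M$. Hence
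\begin{equation}
\label{eq:swap}
p_1(u)\cdots p_k(u)=q(u)\,p_b(u)^{k-1},
\end{equation}
because the two sides consist of the same factors.

The support assumption passes to marginals and to their products, so $q$ vanishes wherever $p_b$ does. If $t<\ell$ and $q(u)>0$, we may therefore divide Equation~\ref{eq:swap} at $ua$ by Equation~\ref{eq:swap} at $u$:
\begin{equation*}
p_1(a\mid u)\cdots p_k(a\mid u)=q(a\mid u)\,p_b(a\mid u)^{k-1}.
\end{equation*}
So the unnormalized weight of $a$ in Equation~\ref{eq:comp} is $q(a\mid u)$, both being zero if $p_b(a\mid u)=0$. Thus $Z(u)=1$, and from the empty prefix onward $\hat p$ draws every token as $q$ does. We conclude that $\hat p=q$, whose marginal on $M_i$ is that of $p_i$ by definition.
\end{proof}

The proof also covers a continuous token space, when the models have densities with respect to $\nu^{\otimes\ell}$ for a $\sigma$-finite measure $\nu$. Read $p(u)$ as a marginal density. Tonelli's theorem gives the same product over masks, and the division is valid for $q$-almost every $u$ and $\nu$-almost every $a$.

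\subsection{Comparison with the position-by-position proof}
The proof in Appendix~B of \citet{kumar} has four steps.
\begin{enumerate}
\item Pass from Definition~\ref{def:fac} to the equality $p_i(y_t\mid y_{<t})=p_b(y_t\mid y_{<t})$ for $t\notin M_i$.
\item Distinguish cases by the mask containing $t$, and cancel the inactive experts.
\item Expand $\hat p(y)$ by the chain rule and sort its factors by mask.
\item Identify $\prod_{t\in M_i}p_i(y_t\mid y_{<t})$ with $p_i(y_{M_i})$, and likewise on $M_b$.
\end{enumerate}
Steps 1 and 4 are correct, but they are read off the definition there without a derivation. Since $y_{<t}$ contains tokens from other blocks, they rest on a locality lemma: a next-token probability depends only on the earlier tokens of its own block. Step~4 also needs a second chain rule inside each block.

The locality lemma is itself proved by factoring prefix probabilities over the masks and dividing. That factorization and that division, with a reordering between them, make up our entire proof. We never form a conditional probability within a block, treat positions by cases, or recover a block marginal from conditionals.

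\subsection{Composing logits in feature space}
\citet[Theorem~3]{kumar} state that the product formula and projectivity carry over to features $\D(y)$ whenever Definition~\ref{def:fac} holds after an invertible $C^1$ map $\D$, for laws with common support and densities with respect to a common measure. These assumptions give Equation~\ref{eq:swap} for complete sequences. Our proof uses it for shorter prefixes too, and the difference matters.

\begin{proposition}[Factorized features do not suffice]
\label{prop:counter}
There are strictly positive laws $p_1,p_2,p_b$ on $\{0,1\}^2$ and a smooth diffeomorphism $\D$ of $\mathbb R^2$ whose pushforwards have factorized conditionals, although $\hat p$ is not a projective composition for the maps $\Pi_i(y)=\D(y)_{M_i}$.
\end{proposition}

What our proof needs from a prefix is that it constrains each block separately. Assuming this repairs the statement.

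\begin{theorem}[Feature-space Composition]
\label{thm:feature}
Let $\X$ be countable, and let $\D=(\D_b,\D_1,\dots,\D_k)$ be a bijection from $\X^\ell$ onto a product $\mathcal Z_b\times\mathcal Z_1\times\dots\times\mathcal Z_k$. Suppose that Definition~\ref{def:fac} holds with the features $\D_j(y)$ as blocks. Suppose also that, for every prefix $u$, the generations beginning with $u$ are mapped onto a product set $B_b(u)\times B_1(u)\times\dots\times B_k(u)$. Then the features are independent under $\hat p$, and $\D_j(y)$ has the same law under $\hat p$ as under $p_j$ for each $j\in\{b,1,\dots,k\}$.
\end{theorem}

For example, let each token be a pair consisting of a word and a typeface, and take the sequence of words and the sequence of typefaces as the two features. Prefixes are product sets, so the theorem applies whenever these features factorize. Both experts may then act at \emph{every} position, and there is no inactive expert to cancel. Appendix~\ref{app:proofs} proves both results.

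\section{Conclusion}
\label{sec:conc}
Under factorized conditionals, the experts can be cut into blocks and pasted back together as the target and $k-1$ copies of the background. Products of prefix probabilities are unchanged by this operation, and the correctness of logit composition follows by taking a ratio.

\paragraph{Limitations.}
Theorem~\ref{thm:main} is not new, and its original proof is also elementary; our gain is the removal of its intermediate steps. We assume exact factorization and claim nothing about how nearly trained models satisfy it. The product-set condition of Theorem~\ref{thm:feature} is shown only to be sufficient. The separate stopping-time result of \citet[Theorem~2]{kumar} is not treated here and is unaffected by Proposition~\ref{prop:counter}.

\appendix
\section{Feature-space Theory}
\label{app:proofs}
We begin with the counterexample.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
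Let $c=(\tfrac12,1)$, and let $\D$ rotate each $y\in\mathbb R^2$ about $c$ through the angle $\pi(\tfrac54-\|y-c\|^2)$. This map is smooth, and the opposite rotation is a smooth inverse. It fixes $(0,0)$ and $(1,0)$ and exchanges $(0,1)$ with $(1,1)$. On $\{0,1\}^2$ the features are therefore
\begin{equation*}
(z_1,z_2)=\D(y)=(y_1\oplus y_2,\;y_2),
\end{equation*}
where $\oplus$ is addition modulo $2$.

Let $z_1$ and $z_2$ be independent under all three models. Under $p_b$ both are fair bits. Under $p_i$ the bit $z_i$ is $0$ with probability $3/4$, and the other bit is fair. Definition~\ref{def:fac} holds for $z$ with $M_1=\{1\}$, $M_2=\{2\}$ and $M_b=\emptyset$. (Appending an independent fair bit gives an example with $M_b\neq\emptyset$.) The densities with respect to counting measure are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$y$ & $00$ & $01$ & $10$ & $11$\\
\midrule
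$p_b$ & $1/4$ & $1/4$ & $1/4$ & $1/4$\\
$p_1$ & $3/8$ & $1/8$ & $1/8$ & $3/8$\\
$p_2$ & $3/8$ & $1/8$ & $3/8$ & $1/8$\\
\bottomrule
\end{tabular}
\end{center}
The first token is fair under all three models, hence also under $\hat p$. The unnormalized weights of the second token are $(9/8,1/8)$ after $y_1=0$, and $(3/8,3/8)$ after $y_1=1$. Since $z_2=y_2$,
\begin{equation*}
\hat p(z_2=0)=\frac12\cdot\frac9{10}+\frac12\cdot\frac12=\frac7{10}\neq\frac34=p_2(z_2=0).\qedhere
\end{equation*}
\end{proof}

Here $Z(0)=5/4$ and $Z(1)=3/4$. The argument for Theorem~3 of \citet{kumar} omits these prefix-dependent constants when it passes from tokens to sequences. We now turn to the corrected statement.

\begin{proof}[Proof of Theorem~\ref{thm:feature}]
Let $q$ be the law on $\X^\ell$ under which the features are independent and each $\D_j(y)$ is distributed as under $p_j$. It exists because $\D$ is a bijection onto the product, and it vanishes wherever $p_b$ does because the same is true of each feature marginal. On every feature, the lists $(p_1,\dots,p_k)$ and $(q,p_b,\dots,p_b)$ have the same marginals up to order. For each law $p$ in either list, independence and the product-set condition give
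\begin{equation*}
p(u)=\prod_{j\in\{b,1,\dots,k\}}p\bigl(\D_j(y)\in B_j(u)\bigr).
\end{equation*}
Equation~\ref{eq:swap} therefore holds for every prefix, and the division in the proof of Theorem~\ref{thm:main} yields $\hat p=q$.
\end{proof}

\end{document}
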